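# The Minimax Regret of Transmission over an Unknown Semi-Markov Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter uses a channel that alternates between good and bad periods. In each slot it sends either conservatively, which is safe and reveals nothing, or aggressively, which pays only in a good slot and reveals the state. Regret guarantees for this problem have relied on the Gilbert-Elliott model, in which the period lengths are geometric. We let both lengths have arbitrary unknown distributions, with no condition on moments, mixing or correlation, and we compete with the optimal policy that knows them. We prove that the minimax regret over $T$ slots is $T^{3/4}$ up to logarithmic factors. The upper bound is attained by one training phase followed by planning on the empirical channel. The lower bound holds for every learning algorithm, even when the length of the good periods is fixed and known.**

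## I. Introduction

A wireless transmitter often learns the condition of its channel only by risking a high rate. A failure is costly, but falling back to a safe rate hides the moment at which the channel recovers. The right time to try again depends on how long good and bad periods last, and this is rarely known in advance.

Wu and Krishnamachari [1] studied this problem for a positively correlated Gilbert-Elliott channel. There the optimal policy is *K-conservative*: it waits $K$ slots after each failure. Given a bound on the correlation, their bandit algorithm over $K$ spends only logarithmically many slots on policies whose discounted reward is more than a fixed tolerance below the optimum. Both the policy structure and the learning method rest on geometric period lengths. Measured channel occupancy is often better described by a semi-Markov model with other distributions [2].

In this paper we determine the cost of learning when both distributions are arbitrary. Regret is measured in total undiscounted reward, against the exact optimum for the true channel. We show that the minimax regret is at most $O(T^{3/4}\ln^2T)$ and at least $\Omega(T^{3/4}/\ln^{7/4}T)$.

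The upper bound has to overcome two difficulties. First, the channel may remember its phase for the whole horizon, so no mixing time limits the fluctuations of the loss. We show that near-optimality itself limits them. Second, the distributions cannot be estimated in total variation, and good policies are general decision trees. We show that a suitable policy responds to a long bad period only through a short list of retry times. For the lower bound, we hide such a list in a channel that is cheap to follow but quickly forgets where it has been.

The closest earlier results concern Markov channels. Laourine and Tong [3] derive threshold policies for a known Gilbert-Elliott channel. For an unknown one, Filippi *et al.* [4] obtain regret $O(T^{2/3}\ln^{1/3}T)$ when the transition probabilities are bounded away from 0 and 1. Ortner *et al.* [5] obtain $\tilde O(\sqrt T)$ for restless Markov bandits, with constants that depend on the chains. Their observations reveal the full Markov state, and they point out that their representation fails already for chains of order two. Here an observation does not reveal the age of the current period. Chen and Tong [6] use alternating renewal channels in a different problem, distributed multiaccess. For fully observed renewal processes, the minimax redundancy and prediction risk are determined in [7] and [8].

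Several of our tools are classical. Random probing under one-sided feedback comes from apple tasting [9]. Continuing to send until a failure, in order to reach a known state, is used in [1]. Lemma 5.1 uses the type-counting bound of universal portfolios [10], and Lemma 6.1 combines a strong uniform time [11] with Doeblin's coupling.

Section II gives the model and the main theorem. Section III bounds the fluctuations of near-optimal policies for a known channel. Section IV introduces the policies that take the place of the K-conservative ones. Section V presents and analyzes the learning algorithm. Section VI proves the lower bound, and Section VII concludes.

## II. Model

The channel begins with $d_0\ge0$ bad slots followed by $u_0\ge0$ good slots, both arbitrary. It then runs through *cycles*. Cycle $i$ consists of $D_i$ bad slots followed by $U_i$ good slots. All these lengths are independent, with $D_i\sim F$ and $U_i\sim G$, where $F$ and $G$ are any distributions on $\{1,2,\dots\}\cup\{\infty\}$. Geometric $F$ and $G$ give the Gilbert-Elliott channel. A random start is covered by conditioning on $(d_0,u_0)$.

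The actions are those of [1]:

- Sending conservatively earns $R_1$ and reveals nothing.
- Sending aggressively, which we call *probing*, reveals the state. It earns $R_2$ in a good slot (a *success*) and $-C$ in a bad slot (a *failure*).

We assume that $a=R_2-R_1$ and $b=R_1+C$ are positive. Since actions do not affect the channel, maximizing expected reward is the same as minimizing the expected *loss*

$$a\cdot\#\{\text{good slots not probed}\}+b\cdot\#\{\text{failures}\}.$$

An *informed* policy knows $(F,G,d_0,u_0)$ but receives the same feedback. The regret of an algorithm is its expected loss over $T$ slots minus the least expected loss of an informed policy. Let $\mathcal R(T)$ be the infimum over algorithms of the supremum of the regret over channels. All implied constants depend only on $a$ and $b$, and $T$ is assumed large in terms of $a$ and $b$.

**Theorem 2.1:** There are constants $c,c'>0$ such that

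$$c\,\frac{T^{3/4}}{(\ln T)^{7/4}}\;\le\;\mathcal R(T)\;\le\;c'\,T^{3/4}(\ln T)^2 .$$

The two bounds are proved in Theorems 6.2 and 5.3.

K-conservative policies can have linear regret in this model. If every period has length 2, an informed policy loses nothing. In each cycle, a K-conservative policy either misses the last good slot or fails in the slot after it.

## III. Structure of Near-Optimal Policies

Throughout Sections III–V we replace every period length by its minimum with $T$. This leaves the first $T$ slots unchanged. Write $\mu=E[D_1+U_1]\le2T$. Fix a power of two $H$ with $2\le H\le T^{1/3}$, and set

$$\ell=\lceil c_0\ln T\rceil,\qquad M=H\ell,$$

where $c_0$ is a sufficiently large constant.

### A. Marks, Blocks and Episodes

Give each slot an independent uniform label in $[0,1]$. If a good period has at least $M$ slots, reset the label of its $M$-th slot to 0. For $x\in\{1,2,4,\dots,H\}$, an *$x$-mark* is a good slot with label at most $1/x$. From any moment, and given the past, the number of good slots before the next $x$-mark has mean at most $x$. It is at least $sx$ with probability at most $e^{-s}$.

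Cut the sequence of cycles after every cycle that contains an $x$-mark. The pieces are the *$x$-blocks*. They are i.i.d., each $2x$-block is a union of $x$-blocks, and the 1-blocks are single cycles. Let $\rho_x$ be the probability that a cycle contains an $x$-mark. Then $\rho_x\ge1/x$ and $\rho_{2x}\ge\rho_x/2$.

A *block policy* starts at the beginning of a cycle and maps its past observations to actions. It does not see the labels. Its *$x$-loss* is its loss before the first $x$-mark. Let $v_x$ be the least expected $x$-loss. The minimum exists because the deterministic policies form a compact product space on which expected loss is lower semicontinuous, and randomization cannot improve it. Never probing shows that $v_x\le ax$ and $v_1=0$.

We call the $H$-blocks *episodes* and the $H$-marks simply *marks*. Put

$$v=v_H,\qquad \rho=\rho_H,\qquad \tau=\mu/\rho .$$

By Wald's identity, an episode has mean length $\tau$ and contains $\rho_x/\rho$ $x$-blocks on average. For one episode, let $J$ be the number of cycles and $\Gamma$ the number of good slots before the first mark. For a block policy $\pi$ with $H$-loss $L$, define

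$$\Delta(\pi)=EL-v\ge0,\qquad Z=L-\rho vJ .$$

Thus $EZ=\Delta(\pi)$, and the term subtracted from $L$ is the same for all policies.

### B. Two Exchange Arguments

**Lemma 3.1:** Suppose a block policy has expected $x$-loss $v_x+g$, and let $W$ be its number of failures before the first $x$-mark. Then $bE(W-x\ell)^+\le g+T^{-10}$.

*Proof:* Let $\phi(y)=E(W-y)^+$. For an integer $y\ge1$, ceasing to probe after the $y$-th failure saves $b\phi(y)$. It costs at most $axP(W\ge y)=ax(\phi(y-1)-\phi(y))$. The net saving cannot exceed $g$, so

$$\Big(1+\frac b{ax}\Big)\big(b\phi(y)-g\big)\le b\phi(y-1)-g .$$

Iterate up to $y=x\ell$, and use $\phi(0)\le2Tx$ and $(1+b/(ax))^{x}\ge1+b/a$. ■

**Lemma 3.2:** $v\le(\rho_x/\rho)v_x+b\tau/x$.

*Proof:* In each slot toss a private coin with heads probability $q\le1/x$, where $(1-q)(1-1/H)=1-1/x$. The good slots with heads, together with the marks, can serve as the $x$-marks.

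Run an optimal $x$-block policy, and also probe on heads. After a success on heads, probe until a failure. That failure is the first slot of the next $x$-block, so the optimal $x$-block policy can be restarted with this slot as its first.

Each head causes at most one extra failure, and an episode contains $q\tau$ heads on average. The remaining loss is at most the sum of the optimal $x$-losses of its $x$-blocks. Wald's identity gives the claim. ■

### C. Fluctuations of the Loss

The loss in an episode can be of order $H$, which suggests a variance of order $H^2$ even when $\tau$ is only of order $H$. The next theorem shows that a near-optimal policy has polylogarithmic variance per slot, on every channel.

**Theorem 3.3:** If a block policy never fails more than $2M$ times, then

$$\operatorname{Var}Z=O(\ell^3H\Delta+\ell^4\tau).$$

*Proof:* Write $\sum_x$ for a sum over the $x$-blocks $B$ of the episode. Let $L(B)$ and $Z(B)$ be their contributions to $L$ and $Z$. Let $E_B$ denote expectation given all lengths and labels before $B$. Given this past, the policy acts in $B$ as a block policy, so

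$$g(B):=E_BL(B)-v_x\ge0 .$$

Put $z(B)=E_BZ(B)=g(B)-\gamma_x$, where $\gamma_x=\rho v/\rho_x-v_x$. Lemma 3.2 gives

$$E{\textstyle\sum_x}\,g(B)=\Delta+\gamma_x\rho_x/\rho\le\Delta+b\tau/x. \tag{1}$$

The equality in (1) holds for every block policy. Applying it to an optimal one shows that $\gamma_x\ge0$. Expanding the square and using the equality again, we get

$$E{\textstyle\sum_x}\,z(B)^2\le E{\textstyle\sum_x}\,g(B)^2. \tag{2}$$

*Step 1: tails at each scale.* Let $\kappa=(a+2b)\ell$. Split $L(B)$ into its $x$-loss and the remainder $L'$, incurred from the first $x$-mark on. Let $W$ and $\Gamma'$ count the failures and the good slots before that mark. Then

$$(L(B)-\kappa x)^+\le L'+b(W-x\ell)^++a(\Gamma'-x\ell)^+ .$$

The expected $x$-loss is $v_x+g(B)-E_BL'$. Lemma 3.1 and the tail bound for $\Gamma'$ therefore give $E_B(L(B)-\kappa x)^+\le g(B)+2T^{-10}$. An episode has at most $H$ $x$-blocks on average, so (1) yields

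$$E{\textstyle\sum_x}(L(B)-\kappa x)^+=O(\Delta+\tau/x). \tag{3}$$

*Step 2: second moments at each scale.* For $s\ge0$,

$$\big((s-\kappa x)^+\big)^2=2\int_{\kappa x}^\infty(s-t)^+dt\le2\sum_{x\le y<H}\kappa y\,(s-\kappa y)^++\big((s-\kappa H)^+\big)^2,$$

where $y$ runs over powers of two. Put $s=L(B)$ and sum over the $x$-blocks. The function $(s-\kappa y)^+$ and its square are superadditive on $s\ge0$. Hence in the term indexed by $y$ we may merge the $x$-blocks into $y$-blocks and apply (3).

The last term contributes $O(1)$ in expectation, since $L\le2bM+a\Gamma$ implies $(L-\kappa H)^+\le a(\Gamma-M)^+$. With $Q=\ell H\Delta+\ell^2\tau$, we obtain

$$E{\textstyle\sum_x}\big((L(B)-\kappa x)^+\big)^2=O(Q). \tag{4}$$

Now use $s^2\le2\kappa xs+4((s-\kappa x)^+)^2$ with $s=g(B)\le E_BL(B)$. Jensen's inequality and (1), (2), (4) give the first bound below. The second follows in the same way with $x=1$ and $s=L(B)$, because $v_1=0$:

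$$E{\textstyle\sum_x}\,z(B)^2=O(Q),\qquad E{\textstyle\sum_1}\,L(B)^2=O(Q). \tag{5}$$

*Step 3: joining the scales.* Let $Z_x=\sum_xz(B)$, so that $Z_H=\Delta$. The difference $Z-Z_1$ is a sum of martingale differences $L(B)-E_BL(B)$. By (5), its second moment is $O(Q)$.

The difference $Z_x-Z_{2x}$ is also a sum of martingale differences, one for each $2x$-block $B'$. If $B'$ consists of the $x$-blocks $B_1,\dots,B_\nu$, its term is $\sum_jz(B_j)$ minus the conditional mean $z(B')$ of this sum. By Cauchy–Schwarz,

$$\Big(\sum_{j\le\nu}z(B_j)\Big)^2\le2\sum_{j\le\nu}(\nu-j+1)^2z(B_j)^2 .$$

Given the past before $B_j$, the value $z(B_j)$ is known, and $\nu-j+1$ is geometric with parameter $\rho_{2x}/\rho_x\ge1/2$. Its second moment is at most 6. Therefore $E(Z_x-Z_{2x})^2\le12E\sum_xz(B)^2=O(Q)$.

Thus $Z-\Delta$ is a sum of $1+\log_2H$ terms, each with second moment $O(Q)$. Minkowski's inequality gives $\operatorname{Var}Z=O(\ell^2Q)$. ■

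## IV. H-Persistent Policies

Call a success *late* if the $H$ preceding slots belong to the episode and contain no success. A deterministic block policy is *$H$-persistent* if it has the following properties.

- (P1) It stops probing for good after $2M$ failures.
- (P2) It stops probing for good after $T^2$ consecutive slots without a success.
- (P3) After a late success it probes until the next failure. Its continuation after that failure does not depend on how many successes came in between.

This class does not depend on the channel, and it is closed in the product topology. Each of its members satisfies

$$L\le2bM+a\Gamma,\qquad \Delta=O(H\ell). \tag{6}$$

**Theorem 4.1:** Some $H$-persistent policy $\pi^\circ$ has $\Delta(\pi^\circ)=O(\tau/H)$.

*Proof:* Let $\sigma$ attain $v$. Let $A$ be its expected loss before the earlier of its first late success and the first mark. Let $p<1$ be the probability that a late success occurs and that the good period containing the first one ends before any mark. On that event a new cycle begins, from which $\sigma$ loses at least $v$ in expectation. Hence $v\ge A+pv$.

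Let $\pi_1$ follow $\sigma$ until a late success, probe until a failure, restart $\sigma$ with the failing slot as its first slot, and repeat. It satisfies (P3). Apart from the failures that trigger restarts, its expected loss is at most $A/(1-p)\le v$. An episode has at most one late success per $H$ slots, so $\Delta(\pi_1)\le b\tau/H$.

Next impose (P2). This matters only if $J>T/2$, so it adds at most $aH(1-1/H)^{\lfloor T/2\rfloor}\le1/T$.

Finally impose (P1). If $W$ counts the failures before the first mark under the previous policy, this adds at most

$$aHP(W\ge2M)\le(aH/M)\,E(W-M)^+ ,$$

which is $O(\tau/H)$ by Lemma 3.1. Both changes preserve (P3). ■

**Theorem 4.2:** Let $\eta=c_1/(\ell^3H)$ for a sufficiently small constant $c_1>0$. Every $H$-persistent policy satisfies

$$\eta^{-1}\ln Ee^{\pm\eta Z}\le\pm\Delta+\Delta/2+O(\ell\tau/H).$$

*Proof:* We have $|Z|\le2bM+a\Gamma+aH\rho J$. Both $\Gamma/H$ and $\rho J$ have exponential tails, uniformly over channels. Hence $E[e^{\eta|Z|};\,\eta|Z|>1]\le T^{-10}$. Since $e^w\le1+w+w^2+e^{|w|}\mathbf 1\{|w|>1\}$,

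$$\ln Ee^{\pm\eta Z}\le\pm\eta\Delta+\eta^2EZ^2+T^{-10}.$$

Theorem 3.3 and (6) give $EZ^2=O(\ell^3H\Delta+\ell^4\tau)$, and the claim follows for small $c_1$. ■

The next theorem shows that, although the policies are complicated, the effect of a single period length on them is simple. A *cone* is the set of nonnegative combinations of finitely many nonnegative functions on $\{1,\dots,T\}$, called its generators.

**Theorem 4.3:** There is a family $\mathcal C$ of at most $2(T^2+1)^{2M}+1$ cones, each with at most $3M$ generators, with the following property. For every $H$-persistent policy, each $\lambda\in\{\eta,-\eta\}$, and every history $h$ of $i\ge0$ cycles without a mark, each of the functions

$$d\mapsto E[e^{\lambda Z}\mid h,D_{i+1}=d],\qquad u\mapsto E[e^{\lambda Z}\mid h,D_{i+1}=d,U_{i+1}=u]$$

lies in a member of $\mathcal C$. The family may depend on $(F,G)$. One member is the cone of all nonnegative functions of $\min(u,M)$.

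*Proof:* A good period of length at least $M$ has a mark among its first $M$ slots. So the second function depends only on $\min(u,M)$, and $M$ indicators generate its cone.

For the first function, number the slots from the start of cycle $i+1$. Let $S$ be the set of slots in which the policy would probe if it saw no further success. It is determined by the policy and $h$. By (P1) and (P2), $|S|\le2M$ and $S\subseteq\{1,\dots,T^2\}$.

Suppose $d\ge H$. Consider the stretch from the start of cycle $i+1$ to the end of the first good period that contains a mark or an element of $S$. Give the stretch the outcome $*$ if that period contains a mark. Otherwise its outcome is the slot $j\in S$ of the first success.

The first success, if there is one, is late. So within the stretch the policy probes along $S$ until it succeeds, and in every slot after that. The outcome and the contribution $Z'$ of the stretch to $Z$ thus depend on the policy and on $h$ only through $S$. Define

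$$\varphi_{S,j}(d)=\mathbf 1\{d\ge H\}\,E[e^{\lambda Z'};\text{ outcome }j\mid D_{i+1}=d],\qquad j\in S\cup\{*\}.$$

After outcome $*$ the episode is over. After outcome $j\in S$ a fresh cycle begins, and by (P3) the continuation of the policy is determined by $h$ and $j$. For $d\ge H$, the first function therefore equals $\sum_jw_j\varphi_{S,j}(d)$, with weights $w_j\ge0$ that do not depend on $d$.

Adding the indicators of $d=1,\dots,H-1$ gives at most $2M+H\le3M$ generators. We take one such cone for each pair $(S,\lambda)$. ■

## V. Online Learning for Unknown Channel

The algorithm makes its own marks by tossing, in every slot, a coin with heads probability $1/H$. To *run* a policy $\pi$ means the following. Follow $\pi$, and also probe on heads, without showing $\pi$ the results of probes it did not request. At the first success on heads, abandon $\pi$ and probe until a failure. The failing slot begins a cycle, and it serves as the first slot of whatever comes next.

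---

**Algorithm 1** Probe-Then-Plan (PTP), with parameters $H$ and $N\le T$

1. Run the policy that never probes.
2. Probe in $N$ consecutive slots. Let $n$ be the number of cycles observed to have ended. Let $\hat F$ and $\hat G$ be the empirical distributions of their bad and good lengths.
3. Choose an $H$-persistent policy $\hat\pi$ with least expected $H$-loss on the channel $(\hat F,\hat G)$. If $n=0$, let $\hat\pi$ never probe.
4. Run the policy that never probes once more. Then run $\hat\pi$ repeatedly until slot $T$.

---

For the analysis, we let the process continue past $T$ if necessary, so that $\hat\pi$ is always defined. We write $\hat E$ for expectation under the empirical channel, in which bad and good lengths are drawn independently from $\hat F$ and $\hat G$.

**Lemma 5.1:** There is a sequence $\epsilon_n=O(H\ell^2/(n+1))$ such that the following holds with probability at least $1-1/T$. If $n\ge1$, every positive function $q$ in every cone of $\mathcal C$ satisfies

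$$\hat E\ln q(D)\le\ln Eq(D)+\epsilon_n,\qquad \hat E\ln q(U)\le\ln Eq(U)+\epsilon_n. \tag{7}$$

*Proof:* Fix a cone and a deterministic sample size $n\le N$. Let $D_1,D_2,\dots$ be the bad lengths from the start of step 2. Discard the generators with mean zero, which vanish almost surely, and scale the others, $\varphi_j$, to have mean one. Then $q/Eq=\sum_jw_j\varphi_j$ for a probability vector $w$, and

$$\prod_{i\le n}\frac{q(D_i)}{Eq}=\sum_{j_1,\dots,j_n}\ \prod_{i\le n} w_{j_i}\prod_{i\le n}\varphi_{j_i}(D_i).$$

Group the index sequences by the number of times each index occurs. There are at most $(n+1)^{3M}$ groups. Within a group $\mathcal T$, the weight $\prod_iw_{j_i}$ is constant, so it is at most $1/|\mathcal T|$. The supremum over $w$ of the displayed expression therefore has mean at most $(n+1)^{3M}$.

The same argument applies to the good lengths. Markov's inequality and a union bound over cones and sample sizes give (7) with

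$$n\epsilon_n=\ln\big(2TN|\mathcal C|(N+1)^{3M}\big)=O(H\ell^2).\qquad■$$

**Theorem 5.2:** Averaged over the training data,

$$E\Delta(\hat\pi)=O\Big(\tau\Big(\frac\ell H+\frac{H^2\ell^6}N\Big)\Big).$$

*Proof:* Fix training data with $n\ge1$ for which (7) holds. Let $\hat\rho$ be the probability that a cycle of the empirical channel contains a mark. We first show that every $H$-persistent policy satisfies, on a fresh episode,

$$\lambda\hat EZ\le\ln Ee^{\lambda Z}+2\epsilon_n/\hat\rho\qquad(\lambda=\pm\eta). \tag{8}$$

Here $Z$ is still defined with the true $\rho$ and $v$.

Let $Y_i$ be the logarithm of the conditional expectation of $e^{\lambda Z}$ given the first $i$ cycles and their labels, with the later cycles drawn from the true channel. While the episode continues, we integrate out cycle $i+1$ under the empirical channel in three steps. Its labels have the same conditional law in both channels, so Jensen's inequality applies to them. For its good length, and then for its bad length, we apply Theorem 4.3 and (7). This gives

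$$\hat E[Y_{i+1}\mid\text{first }i\text{ cycles}]\le Y_i+2\epsilon_n\mathbf 1\{J>i\}.$$

We have $Y_0=\ln Ee^{\lambda Z}$, and $Y_i=\lambda Z$ for $i\ge J$. Also $|Y_i|\le\eta(2bM+a\Gamma+\rho vJ)+O(1)$, which is integrable under any channel. Summing over $i$ and using $\hat EJ=1/\hat\rho$ proves (8).

The policy $\hat\pi$ minimizes $\hat EZ$, because $J$ does not depend on the policy. Apply (8) and Theorem 4.2 to $\hat\pi$ with $\lambda=-\eta$, and to $\pi^\circ$ with $\lambda=\eta$:

$$\tfrac12\Delta(\hat\pi)-O\Big(\frac{\ell\tau}H\Big)-\frac{2\epsilon_n}{\eta\hat\rho}\le\hat EZ(\hat\pi)\le\hat EZ(\pi^\circ)\le\tfrac32\Delta(\pi^\circ)+O\Big(\frac{\ell\tau}H\Big)+\frac{2\epsilon_n}{\eta\hat\rho}.$$

To compare $\hat\rho$ with $\rho$, let $\psi(u)$ be the probability that a good period of length $u$ contains a mark. It depends only on $\min(u,M)$. Taking $q=e^{-\psi}\le1-\psi/2$ in (7) gives $\hat\rho\ge\rho/2-\epsilon_n$. If $\rho\ge4\epsilon_n$, then $\hat\rho\ge\rho/4$, and Theorem 4.1 yields

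$$\Delta(\hat\pi)=O\Big(\frac{\ell\tau}H+\frac{H^2\ell^5}{\rho(n+1)}\Big). \tag{9}$$

If $\rho<4\epsilon_n$, or if $n=0$, then (9) follows directly from (6).

The event $n<j$ requires the first $j$ training cycles to last at least $N$ slots. So $P(n<j)\le j\mu/N$, and

$$E\frac1{n+1}=\sum_{j\ge1}\frac{P(n<j)}{j(j+1)}\le\sum_{j\le N}\frac{\mu}{N(j+1)}+\frac1{N+1}=O\Big(\frac{\mu\ell}N\Big).$$

Take expectations in (9) and use $\tau=\mu/\rho$. By (6), the event on which (7) fails adds only $O(H\ell/T)$. ■

**Theorem 5.3:** On every channel, the regret of PTP is

$$O\Big(N+\frac{T\ell}H+\frac{TH^2\ell^6}N\Big).$$

With $H=\Theta(T^{1/4}/\ln T)$ and $N=\Theta(T^{3/4}\ln^2T)$, this is $O(T^{3/4}\ln^2T)$.

*Proof:* Divide all cycles of the channel into episodes, and let $\mathcal E$ be the expected number of episodes that start by slot $T$. The cycles that start by slot $T$ have total length at most $3T$. By Wald's identity, on average at most $3T\rho/\mu$ of them contain a mark. Thus $\mathcal E\le1+3T/\tau$.

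Take any informed policy, and let it stop probing after slot $T$. Given the entire past at the start of an episode, its expected $H$-loss in that episode is at least $v$. The part of these losses incurred after slot $T$ has mean at most $aH$. So its expected loss over $T$ slots is at least $v\mathcal E-aH$.

For PTP, step 2 loses at most $bN$. The two runs that never probe miss at most $2H$ good slots on average. Each head causes at most one extra failure, at a total expected cost of at most $bT/H$.

During the runs of $\hat\pi$, identify heads with labels at most $1/H$, before any label is reset. Up to slot $T$, the runs coincide with episodes unless some good period has no head in its first $M$ slots. This has probability at most $Te^{-\ell}$, so treating the runs as episodes changes the expected loss by $O(1)$.

These episodes are independent of the training data. They begin no earlier than the first cycle, so, given the data, on average at most $\mathcal E$ of them start by slot $T$. Apart from the extra failures already counted, each loses at most $v+\Delta(\hat\pi)$ in expectation. The regret is therefore at most

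$$O(N+H+T/H)+(1+3T/\tau)\,E\Delta(\hat\pi).$$

Theorem 5.2 and (6) complete the proof. ■

The same proof bounds the regret at every time $t\le T$, and it allows any initial $(d_0,u_0)$. Restarting PTP with doubling horizons therefore gives the same rate without knowledge of $T$.

## VI. Lower Bound

The hard channel has mostly short cycles of a few possible lengths. A transmitter that has found one good period can then follow the next ones cheaply. Occasionally there is a long bad period, whose length comes from a secret list. A learner might hope to read the list from good periods found later, and the next lemma is what prevents this. Notation in this section is independent of Sections III–V.

Let $k=2^r$, and let $X_1,X_2,\dots$ be independent and uniform on the $r+1$ values

$$k,\ k+1,\ k+2,\ k+4,\ \dots,\ k+2^{r-1}.$$

A *path* from $\theta$ is a random set $P_\theta$ with the law of $\{\theta,\theta+X_1,\theta+X_1+X_2,\dots\}$.

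**Lemma 6.1:** There is an integer $s=\Theta(r^5)$ and a coupling of $P_0,\dots,P_{k-1}$ under which, with probability at least $1-1/k$, all these paths agree on $[sk,\infty)$.

*Proof:* Put $q=1/(2(r+1)^2)$ and $t_0=(2r(r+1)+1)k$. We claim that

$$P(t\in P_0)\ge q/k\qquad\text{for all integers }t\ge t_0. \tag{10}$$

For $j=0,\dots,r-1$ in turn, read increments until one lies in $\{k,k+2^j\}$. Which of the two values occurs is a fair bit, independent of the waiting times, the other bits and the remaining increments. The position after these $r$ stages is thus $Y+V$, where $V$ is uniform on $\{0,\dots,k-1\}$ and independent of $Y$ and of the later increments.

The stages use $r(r+1)/2$ increments on average. So with probability at least $1/2$ we have $Y\le2kr(r+1)\le t-k$. In that case, add later increments to $Y$, if needed, until it first lies in $(t-3k,t-k]$. Call the result $Y'$. With probability $1/k$, the point $Y'+V$ of the path is congruent to $t$ modulo $k$, and then it equals $t-k$ or $t-2k$. The next two increments both equal $k$ with probability $(r+1)^{-2}$. This proves (10).

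Let $z=t_0+2k$. Let $O_j\in[0,2k)$ be the distance from $jz$ to the first point of a path at or after $jz$. The sequence $O_j$ is a Markov chain. Points of a path are at least $k$ apart, so by (10) the chain moves from any state to each of $0,\dots,k-1$ with probability at least $q/k$.

We can therefore couple the chains from all starting points so that they merge with probability at least $q$ at each step and stay together afterwards. After $j=\lceil(\ln k)/q\rceil$ steps they have merged except with probability $1/k$. Fill in each path before $jz$ by its conditional law given its chain, continue with common increments, and take $s=jz/k$. ■

**Theorem 6.2:** Every algorithm has regret $\Omega(T^{3/4}/\ln^{7/4}T)$ on some channel. This holds even if the algorithm knows $G$ and knows that $d_0=u_0=0$.

*Proof:* Set

$$\epsilon=\frac1{200},\qquad u=\Big\lceil\frac{2b(r+1)}a\Big\rceil,\qquad m=\Big\lfloor\frac{c_2k}{u^2}\Big\rfloor,\qquad n=\Big\lceil\frac T{km}\Big\rceil,$$

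where $c_2=b/(a(12+96e^{20}))$. Choose the least $r$ with $2T(s+1)\le\epsilon km^3$. Since $km^3/(s+1)=\Theta(k^4/r^{11})$, we have

$$k=\Theta(T^{1/4}\ln^{11/4}T),\qquad \frac1\epsilon\le n\le\frac{2T}{km},\qquad n(s+1)\le\epsilon m^2. \tag{11}$$

Also $m\le k$, while $u$ and $s$ are $o(m)$.

Draw $\theta_0,\dots,\theta_{m-1}$ independently and uniformly from $\{0,\dots,k-1\}$. They define the following channel, with $d_0=u_0=0$. Every good period has length $u$. With probability $1-1/m$, a bad period is *short*, with length distributed as $X_1-u$. Otherwise it is *long*, with length $k(m+I)+\theta_I$, where the *index* $I$ is uniform on $\{0,\dots,m-1\}$.

We bound the regret averaged over the $\theta_i$, so we may assume that the algorithm is deterministic. It is convenient to compare *gains*, defined as $a\cdot\#\text{successes}-b\cdot\#\text{failures}$. The gain is the total reward minus $R_1T$.

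*Step 1: the informed gain.* In each cycle, probe the possible starting slots of the good period in increasing order, and then use the whole good period. This causes at most $r$ failures in a short bad period and at most $r+m$ in a long one. The mean gain per cycle is at least $au-b(r+1)\ge au/2$. The mean cycle length is at most $4k$. By Wald's identity, the expected gain in $T$ slots is at least

$$\frac{auT}{8k}-au. \tag{12}$$

*Step 2: what the algorithm can know.* A *spell* runs from the start of one long bad period to the start of the next. At most $n$ spells start by slot $T$, and we consider only those. Offsets within a spell are counted from 0.

Generate each spell from a fresh *seed*, independent of the $\theta_i$. The seed consists of the index $I$, the coupled paths of Lemma 6.1, and an independent *stop flag* with probability $1/m$ at each nonnegative integer. A point $t\in P_\theta$ represents a period of $u$ slots that starts at offset $k(m+I)+t$. The good periods of the spell are those represented by $P_{\theta_I}$, up to and including the first flagged point.

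A path represents at most $u$ of any $k$ consecutive slots, and $P_\theta$ has the law of $P_0+\theta$. So for fixed $I$ and any fixed offset,

$$\frac1k\sum_{\theta=0}^{k-1}P(\text{a period of }P_\theta\text{ covers the offset})\le\frac uk. \tag{13}$$

At the start of a spell, let $S$ be the set of offsets, up to slot $T$, at which the algorithm would probe if it saw no further success. Call the points of a path below $sk$, and their periods, *early*. A path has at most $s$ early periods, and they lie in the window $[k(m+I),k(m+I+s+1))$.

A value $\theta$ is *visible* if the paths fail to merge, or if an early period of $P_\theta$ is flagged or meets $S$. Let $\mathcal V$ be the set of visible values. It is determined by $S$ and the seed. All values of $\theta_I$ outside $\mathcal V$ give the same observations and the same spell length, because their early periods go unnoticed and their later periods coincide.

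We keep the following record. Each index is either *exposed*, meaning that $\theta_i$ is in the record, or has a candidate set $C_i$. Initially the indices $i\ge(1-\epsilon)m$ are exposed, all other $C_i$ equal $\{0,\dots,k-1\}$, and the record includes the channel before the first spell. After each spell we record its seed. If $I$ is unexposed, we expose it when $\theta_I\in\mathcal V$ or $|C_I\setminus\mathcal V|<k/2$. Otherwise we replace $C_I$ by $C_I\setminus\mathcal V$.

By induction, the record at the start of a spell determines the current time and all observations so far, and hence $S$. Moreover, given the record, the unexposed $\theta_i$ are independent and uniform on their sets $C_i$, each of size at least $k/2$.

Let $f$ be the expected number of failures in a spell, given the record at its start. Let $\Phi$ be the expected total number of failures in $T$ slots.

*Step 3: exposing indices costs failures.* Let $S'=S\cap[0,(2-\epsilon/2)km)$. With probability at least $\epsilon/3$ we have $I\ge(1-\epsilon/2)m$, and then every probe in $S'$ is made and fails. Thus $|S'|\le3f/\epsilon$.

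The windows of unexposed indices lie in $[0,(2-\epsilon/2)km)$, and each offset belongs to at most $s+1$ windows. By Lemma 6.1 and (13), given the record,

$$E\Big[\frac{|\mathcal V|}k;\ I\text{ unexposed}\Big]\le\frac1k+\frac sm+\frac{(s+1)u|S'|}{mk}\le\frac{s+1}m\Big(1+\frac{3uf}{\epsilon k}\Big).$$

Given the record and the seed, an unexposed $\theta_I$ lies in $\mathcal V$ with probability at most $2|\mathcal V|/k$. An index exposed for lack of candidates has accumulated more than $1/2$ in the quantities $|\mathcal V|/k$. So the expected number of new exposures is at most four times the expected sum of the displayed terms over the spells. By (11), the final number $\Xi$ of exposed indices satisfies

$$E\Xi\le\epsilon m+\frac{4(s+1)}m\Big(n+\frac{3u\Phi}{\epsilon k}\Big)\le5\epsilon m+\frac{12um}{nk}\Phi. \tag{14}$$

*Step 4: finding an unexposed spell costs failures.* Condition on the record and on an unexposed value of $I$. The first $6m$ periods of $P_{\theta_I}$ end before offset $11km$. Let $S''=S\cap[0,11km)$. Say that there is a *hit* if a period of $P_{\theta_I}$ covers an element of $S''$, ignoring the flags.

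Since $|C_I|\ge k/2$, inequality (13) shows that each element is covered with probability at most $\delta=2u/k$. So $P(\text{hit})\le\min(1,\delta|S''|)$. Let $Y$ count the elements of $S''$ before the first covered one, with $Y=|S''|$ if there is no hit. Then $P(Y\ge j)\ge1-j\delta$ for $j\le|S''|$, and

$$EY\ge\tfrac12\min\big(|S''|,\lfloor1/(2\delta)\rfloor\big)\ge\frac{P(\text{hit})}{8\delta}.$$

The number of good periods in the spell is geometric with mean $m$, independently of the index and the path. It exceeds $10m$ with probability at least $e^{-20}$. In that case the spell lasts through offset $11km$, and the algorithm fails at least $Y$ times. Averaging over $I$, we obtain

$$P(\text{hit},\ I\text{ unexposed}\mid\text{record})\le16e^{20}\frac uk\,f. \tag{15}$$

*Step 5: the gain of the algorithm.* We bound the expected number of successes in four groups.

- Before the first spell there are at most $um$.
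- Spells whose index is already exposed contribute at most $n\cdot um\cdot E\Xi/m$.
- Good periods after the first $6m$ of their spell contribute at most $n\cdot um\,e^{-6}\le\epsilon\,num$.
- Any other success requires a hit in an unexposed spell, and each such spell contributes at most $6um$.

By (14) and (15), the expected number of successes is at most

$$um+6\epsilon\,num+(12+96e^{20})\frac{u^2m}k\Phi\le7\epsilon\,num+\frac ba\Phi .$$

The expected gain of the algorithm is therefore at most $7\epsilon\,a\,num\le0.07\,auT/k$. Comparing with (12), the average regret is at least $auT/(20k)$ for large $T$. Some choice of the $\theta_i$ attains this value. Since $u=\Theta(\ln T)$, the theorem follows from (11). ■

The exponent $3/4$ comes from the blindness of the conservative action, as the following comparison shows.

**Theorem 6.3:** If the state is revealed after every slot, to both the learner and the informed policy, then regret $O(\sqrt{T\ln T})$ is attainable on all channels.

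*Proof:* Until the first change from good to bad, act as if the last state will repeat. This loses $O(1)$. From then on, the optimal informed action depends only on the *context*, which is the last state $\sigma$ together with its age $j$.

In each context, act as if the state will repeat until a period first ends in that context. After that, choose between the two actions with an experts algorithm whose expected regret is $O(1+\sqrt{L^*})$, where $L^*$ is the loss of the better action [12].

If $e_{\sigma,j}$ periods end in the context $(\sigma,j)$, then $L^*=O(e_{\sigma,j})$, and the regret in that context is $O(\sqrt{e_{\sigma,j}})$. Since $\sum_{\sigma,j}je_{\sigma,j}\le T$, Cauchy–Schwarz gives $\sum_{\sigma,j}\sqrt{e_{\sigma,j}}=O(\sqrt{T\ln T})$. ■

## VII. Conclusion

A transmitter can compete with the optimal informed policy on every two-state semi-Markov channel, with no prior bound on the channel's memory. The minimax cost is $T^{3/4}$ up to logarithmic factors. In terms of training, $\tilde O(\epsilon^{-3})$ probed slots suffice to come within $\epsilon$ of the optimal reward per slot, where the notation hides logarithms of the horizon. A smaller exponent would contradict Theorem 6.2. In the worst case, adaptive exploration improves on a single training phase by at most logarithmic factors.

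These results concern the statistical cost of learning. We do not claim that the planning step of PTP can be carried out in polynomial time. Efficient planning, the exact power of the logarithm, and channels with more than two rates remain open.
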